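# Learning Multivariate Polynomials without Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that polynomials with $t$ terms in $n$ variables over any fixed finite *semiring* are PAC-learnable with membership queries, under the uniform distribution, in polynomial time. For a semiring of size $\kappa$, error $\epsilon$ and constant confidence, the algorithm asks

$$O\big(\kappa\,(2t/\epsilon)^{\kappa\ln\kappa+2}\log n\big)$$

queries. Its hypothesis is a sum of at most $t$ tables and need not be a polynomial. For an infinite family of noncommutative semirings, the exponent of $1/\epsilon$ is optimal up to a factor of $2+o(1)$.

On zero-one inputs, polynomials over every semiring, finite or not, are properly and exactly learnable from $\mathrm{poly}(n,t)$ membership and equivalence queries. The time is polynomial if one can add, test equality and solve $a+c=b$ for $c$.

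In contrast, assuming local pseudorandom generators of polynomial stretch, there is a commutative semiring with 80 elements over which no polynomial-time learner with membership queries handles arbitrary distributions on unrestricted inputs.

## 1 Introduction

A semiring $\mathcal R$ satisfies the axioms of a ring with 1, including $0\cdot a=a\cdot0=0$, except that additive inverses need not exist. Our targets are the functions

$$f=T_1+\cdots+T_t:\mathcal R^n\to\mathcal R,$$

where each term $T_i$ is a product of variables and constants. When $\mathcal R$ is commutative, a term has the usual form $a\,x_1^{\alpha_1}\cdots x_n^{\alpha_n}$. The polynomial is *$k$-multivariate* if no term has more than $k$ distinct variables.

Bshouty [B95] learned $k$-multivariate polynomials over a field of size $\kappa$ from membership and equivalence queries. By ignoring long terms, he obtained a uniform-distribution learner for all polynomials, with exponent $O(\kappa\log\kappa)$. For fields, multiplicity automata later removed both the assumption on the distribution and the field size from the exponent [BBB+00]. Sharper query bounds over $GF(2)$ are in [B22]. On zero-one inputs, polynomials are properly learnable over fields [SS96], over the Boolean semiring, where they are monotone DNF [A88], and when addition is the maximum [LP04]. The automata method extends to principal ideal domains [HKRS20], but it meets obstacles over general semirings [DJ23].

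These algorithms either subtract or rely on the absence of cancellation. A general semiring permits neither. For example, a sum in $\mathbb Z_2\cup\{\infty\}$ describes a $GF(2)$ polynomial that is hidden wherever a monotone DNF is true. We ask whether learning polynomials needs subtraction at all. We know of no earlier work on this question for general semirings.

We show that the polynomial-time learnability results of [B95] hold over every fixed finite semiring, with sums of tables as hypotheses (Theorems 1 and 2). On zero-one inputs, one proper algorithm works for all semirings, with no bound on the size of the terms and with a number of queries independent of the semiring (Theorem 3). It generalizes both [A88] and the zero-one case of [SS96], at the price of a larger polynomial.

We then show that the two restrictions in [B95] that were removed for fields are necessary for semirings. The exponent $\kappa\log\kappa$ is needed for some noncommutative semirings (Theorem 4). Under a cryptographic assumption, arbitrary distributions cannot be handled even for one fixed commutative semiring (Theorem 5). We do not know whether the exponent must grow for commutative semirings, or whether Theorem 2 can be made proper.

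Our method is to maintain an identity $f=h+e$, where $h$ is the hypothesis. The remainder $e$ cannot be queried. However, whenever $h$ and $f$ agree at a point obtained from $x$ by zeroing coordinates, the corresponding part of $e$ is absorbed by $h(x)$. This places enough of $e$ in a group that depends on $x$. We also use the descent from a counterexample of [A88], the intersections of counterexamples of [SS96], and the truncation of [B95].

Section 2 collects the algebraic facts, Section 3 gives the algorithms, and Section 4 gives the lower bounds.

## 2 Preliminaries

A membership query returns $f(x)$. An equivalence query with $h$ either confirms that $h=f$ or returns a counterexample, that is, a point where they differ. We assume $n\ge2$ and $k,t\ge1$, and write $[n]=\{1,\dots,n\}$.

Write $\sigma\le\tau$ if $\sigma+c=\tau$ for some $c$, and write

$$a\equiv_\sigma b\quad\text{if}\quad\sigma+a=\sigma+b .$$

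This relation respects addition, so its classes form a commutative monoid. Call $a$ *$\sigma$-invertible* if $a+a'\equiv_\sigma0$ for some $a'$. The invertible classes form an abelian group $\Gamma(\sigma)$, known in semigroup theory as the Schützenberger group of $\sigma$. The next lemma is immediate from the definitions.

**Lemma 1.**

1) *If a sum is $\equiv_\sigma0$, then each of its summands is $\sigma$-invertible.*
2) *If $\sigma\le\tau$, then $a\equiv_\sigma b$ implies $a\equiv_\tau b$. In particular, an equation in $\Gamma(\sigma)$ remains true in $\Gamma(\tau)$.*

We also need a bound on chains of integer lattices, of the kind used in [HSW92]. Put

$$L=\lfloor t+\tfrac t2\log_2t\rfloor .$$

**Lemma 2.** *If no vector of a sequence in $\{0,1\}^t$ lies in the integer span of the earlier ones, then the sequence has length at most $L$.*

*Proof.* Follow the determinant of the generated lattice within its real span. It starts at 1 and is always at least 1. A vector outside the real span multiplies it by at most $\sqrt t$, and this happens at most $t$ times. Every other vector divides it by at least 2. ∎

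The *support* of $x\in\mathcal R^n$ is its set of nonzero coordinates. Let $x|Z$ be $x$ with the coordinates outside $Z$ set to 0. A *table on $S\subseteq[n]$* is a function $g_S:\mathcal R^n\to\mathcal R$ that depends only on the coordinates in $S$ and vanishes if any of them is 0. Thus $g_S(x|Z)$ is $g_S(x)$ if $S\subseteq Z$, and is 0 otherwise. Grouping terms by their sets of variables writes $f$ as a sum of at most $t$ tables on distinct sets.

**Lemma 3.** *Let $f=h+e$, where $h$ and $e$ are sums of tables. Partition the support of $x$ into $m$ parts. Suppose that $h(x|Z)=f(x|Z)$ whenever $Z$ is a union of fewer than $m$ parts. Then*

$$f(x)=h(x)+\sum_S g_S(x),$$

*where the sum is over the tables of $e$ whose sets meet every part.*

*Proof.* Let $\sigma=h(x)$. For a collection $U$ of parts, let $b_U$ be the sum of $g_S(x)$ over the tables of $e$ whose sets meet exactly the parts in $U$. If $Z$ is the union of $U$, then $e(x|Z)=\sum_{U'\subseteq U}b_{U'}$.

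For $|U|<m$ we have $h(x|Z)+e(x|Z)=h(x|Z)\le\sigma$, and hence $e(x|Z)\equiv_\sigma0$. Induction on $|U|$ gives $b_U\equiv_\sigma0$ for all such $U$. These summands can therefore be deleted from $f(x)=\sigma+\sum_Ub_U$. ∎

## 3 The Algorithms

### 3.1 $k$-multivariate polynomials

Let $|\mathcal R|=\kappa$. The algorithm starts with $h=0$ and keeps the following condition.

(1) *$f=h+e$, where $h$ is a sum of tables and $e$ is the sum of some of the original tables of $f$.*

Each counterexample $x$ is processed in two steps, which add one table to $h$ and remove one from $e$.

*Shrinking.* While the support of $x$ has size $s>k$, split it into $k+1$ parts whose sizes differ by at most one. No table of $e$ meets all the parts. By Lemma 3, $x|Z$ is a counterexample for some union $Z$ of at most $k$ parts. Find it with at most $2^{k+1}$ membership queries and replace $x$ by it. The support loses at least $s/(2k+2)$ coordinates, so the whole step costs $O(k2^k\log n)$ queries.

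*Updating.* Query all of the at most $\kappa^k$ points supported within the support of $x$. Among them choose a counterexample whose support $S$ is smallest. Apply Lemma 3, with singleton parts, to each point $y$ with support $S$. Since some such $y$ is a counterexample, $e$ contains a table $g_S$, and

$$f(y)=h(y)+g_S(y)\quad\text{for every $y$ with support $S$.}$$

We may be unable to recover $g_S(y)$, but we can choose a value $h_S(y)$ with $h(y)+h_S(y)=f(y)$. These choices define a table $h_S$ on $S$, which we add to $h$.

Every choice preserves (1). Indeed, let $z$ be nonzero on $S$ and put $y=z|S$. Then $h(y)\le h(z)$, so Lemma 1 gives

$$h(z)+h_S(z)=h(z)+g_S(z).$$

At all other points both tables vanish. So $g_S$ can be removed from $e$, and there are at most $t$ updates.

**Theorem 1.** *Over any semiring of size $\kappa$, the $k$-multivariate polynomials with $t$ terms are deterministically and exactly learnable from $t+1$ equivalence queries and*

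$$O\big(t(\kappa^k+k2^k\log n)\big)$$

*membership queries. Each hypothesis is a sum of at most $t$ tables on at most $k$ variables. The time is polynomial in $n$ and the query bound.*

### 3.2 PAC-learning

Now let the terms be arbitrary. Following [B95], put $w=\lceil\kappa\ln(2t/\epsilon)\rceil$. Call $x$ *clean* if each term with more than $w$ variables contains a variable that is 0 in $x$. A uniform point fails to be clean with probability at most $t(1-1/\kappa)^w\le\epsilon/2$.

The algorithm draws uniform points. It applies the shrinking step with $k=w$ to each counterexample. If that step gets stuck, the point is discarded. Otherwise the algorithm updates $h$. It stops after

$$m=\lceil(2/\epsilon)\ln((t+1)/\delta)\rceil$$

consecutive draws without an update.

The analysis of the updating step did not use the sizes of the tables of $e$. Hence (1) still holds, and there are at most $t$ updates. The long tables vanish at a clean point and at all its restrictions, so shrinking a clean counterexample never gets stuck. If $h$ has error greater than $\epsilon$, each draw therefore causes an update with probability at least $\epsilon/2$. The probability of stopping with such an $h$ is at most $(t+1)(1-\epsilon/2)^m\le\delta$.

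The number of queries is $t\kappa^w+O(tmw2^w\log n)$. Substituting the values of $w$ and $m$ gives the following.

**Theorem 2.** *Over any semiring of size $\kappa$, polynomials with $t$ terms are PAC-learnable under the uniform distribution, with error $\epsilon$ and confidence $1-\delta$, from*

$$O\big(\kappa\,(2t/\epsilon)^{\kappa\ln\kappa+2}\log n\,\log(2/\delta)\big)$$

*membership queries. The hypothesis is a sum of at most $t$ tables. The time is polynomial in $n$ and the query bound.*

### 3.3 Zero-one inputs

Here $\mathcal R$ may be infinite and the terms may have any size. Identify a point of $\{0,1\}^n$ with its support $X$. On these points a polynomial $p$ is described by coefficients $p[M]$, with

$$p(X)=\sum_{M\subseteq X}p[M].$$

Only addition is involved, so this subsection applies to coefficients in any commutative monoid. Write $p^\circ(X)=\sum_{M\subsetneq X}p[M]$.

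Fix a representation of $f$ whose nonzero coefficients lie in a family $\mathcal M$ of at most $t$ sets. Let $\chi_X\in\{0,1\}^{\mathcal M}$ record which of these sets are contained in $X$. These vectors appear only in the analysis.

We can no longer afford to search all subsets of a term, so the algorithm may adopt sets that are not terms of $f$. It keeps a family $\mathcal T$, initially empty, of sets that have exposed such mistakes. It runs in phases. Each phase starts from $h_0=0$ and does the following for $j=1,2,\dots$

1. Ask an equivalence query with $h_{j-1}$, and stop if it is correct. Otherwise let $Y$ be the counterexample.
2. While $(Y\cap T)\setminus\{q\}$ is a counterexample for some $q\in Y$ and some $T\in\mathcal T\cup\{[n],Y_1,\dots,Y_{j-1}\}$, replace $Y$ by that set.
3. If $Y$ fails test $i$ (defined below) for some $i<j$, add $Y$ to $\mathcal T$ and start a new phase.
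4. Otherwise put $Y_j=Y$ and $\sigma_j=h_{j-1}(Y_j)$. Choose any $a_j$ with $\sigma_j+a_j=f(Y_j)$, and put $h_j=h_{j-1}+a_j\prod_{q\in Y_j}x_q$.

A set $X$ *passes test $i$* if $Y_i\subseteq X$ or

$$f(Y_i\cap X)+\sum_{l<i,\;Y_l\subseteq Y_i,\;Y_l\not\subseteq X}a_l=\sigma_i. \tag{2}$$

A test costs one membership query. We will repeatedly use that $\sigma_i\le\sigma_j$ whenever $i<j$ and $Y_i\subseteq Y_j$.

**The remainder.** We construct polynomials $e_j$ such that $f=h_j+e_j$ as functions. This also shows that the equation in step 4 is always solvable. Let $e_0$ be the fixed representation of $f$, and suppose that $e_{j-1}$ has been constructed.

Step 2 with $T=[n]$ gives $e_{j-1}(Y_j\setminus\{q\})\equiv_{\sigma_j}0$ for every $q\in Y_j$. By Lemma 1, each coefficient $e_{j-1}[M]$ with $M\subsetneq Y_j$ is $\sigma_j$-invertible. So is their sum

$$d_j=e^\circ_{j-1}(Y_j).$$

Obtain $e_j$ from $e_{j-1}$ by replacing the coefficient at $Y_j$ with a $\sigma_j$-inverse of $d_j$. Since $a_j\equiv_{\sigma_j}d_j+e_{j-1}[Y_j]$, we have

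$$a_j+e_j[Y_j]\equiv_{\sigma_j}e_{j-1}[Y_j].$$

If $X\supseteq Y_j$, then $\sigma_j\le h_{j-1}(X)$, and so $h_j(X)+e_j(X)=h_{j-1}(X)+e_{j-1}(X)$. At other sets nothing has changed. This completes the construction.

Define

$$\varphi_i(X)=\sum_{M\subsetneq Y_i,\;M\subseteq X}e_{i-1}[M]\ \in\ \Gamma(\sigma_i).$$

If $Y_i\not\subseteq X$, the left side of (2) equals $\sigma_i+e_{i-1}(Y_i\cap X)$. Therefore $X$ passes test $i$ exactly when

$$\varphi_i(X)=\begin{cases}d_i&\text{if }Y_i\subseteq X,\\0&\text{otherwise.}\end{cases} \tag{3}$$

For $T\in\mathcal T\cup\{Y_1,\dots,Y_{i-1}\}$ and any $q\in[n]$, both $T$ and $T\setminus\{q\}$ pass test $i$. Indeed, if such a set does not contain $Y_i$, then its intersection with $Y_i$ has the form $(Y_i\cap T)\setminus\{q'\}$ with $q'\in Y_i$, and $h_{i-1}$ agrees with $f$ there by step 2. Together with step 3, this shows that every $Y_l$ passes every test of its phase.

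The remainder acquires coefficients outside $\mathcal M$. The next lemma says that, on sets that pass the tests, it still obeys the integer relations of the target.

**Lemma 4.** *Let $\sum_X\lambda_X\chi_X=0$ be an integer relation among sets that pass tests $1,\dots,j-1$. Then $\sum_X\lambda_X\varphi_j(X)=0$ in $\Gamma(\sigma_j)$.*

*Proof.* We use induction on $j$. Put $\nu(M)=\sum_{X\supseteq M}\lambda_X$. The sum in question equals

$$\sum_{M\subsetneq Y_j}\nu(M)\,e_{j-1}[M],$$

and we show that each summand vanishes.

If $M$ is not among $Y_1,\dots,Y_{j-1}$, then its coefficient is the original one. Either it is 0, or $M\in\mathcal M$ and the relation gives $\nu(M)=0$.

Otherwise take the last $i<j$ with $M=Y_i$. Then $e_{j-1}[M]=-d_i$ in $\Gamma(\sigma_i)$. By (3) and the induction hypothesis,

$$\nu(M)\,d_i=\sum_X\lambda_X\varphi_i(X)=0\quad\text{in }\Gamma(\sigma_i).$$

Since $\sigma_i\le\sigma_j$, this also holds in $\Gamma(\sigma_j)$. ∎

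**The number of phases.** Suppose that $Y$ is about to be added to $\mathcal T$. Let $i$ be the first test it fails, and choose $q\in Y_i\setminus Y$. Assume that $\chi_Y=\sum_{T\in\mathcal T}\lambda_T\chi_T$ with integers $\lambda_T$. Zeroing the coordinates $M$ that contain $q$ gives

$$\chi_Y=\sum_T\lambda_T\chi_{T\setminus\{q\}}.$$

All the sets in this relation pass the tests before $i$. By Lemma 4 and (3),

$$\varphi_i(Y)=\sum_T\lambda_T\varphi_i(T\setminus\{q\})=0.$$

So $Y$ passes test $i$, a contradiction. Lemma 2 now gives $|\mathcal T|\le L$, and there are at most $L+1$ phases.

**The length of a phase.** We first show that the sets $Y_j$ of a phase are distinct. Suppose that $Y_i=Y_j$, with $i<j$, are consecutive occurrences of one set. Below, $\equiv$ means $\equiv_{\sigma_j}$. We claim that

$$e_l[M]\equiv e_{i-1}[M]\qquad\text{for all }M\subsetneq Y_i\text{ and }i\le l<j.$$

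This holds for $l=i$. A later step $l$ matters only if $Y_l\subsetneq Y_i$. In that case the claim for $l-1$, and the fact that $Y_l$ passes test $i$, give

$$e_{l-1}[Y_l]+d_l=e_{l-1}(Y_l)\equiv e_{i-1}(Y_l)\equiv0.$$

Also $e_l[Y_l]+d_l\equiv0$, because $\sigma_l\le\sigma_j$. Inverses are unique, so $e_l[Y_l]\equiv e_{l-1}[Y_l]$, which proves the claim. It follows that $e_{j-1}(Y_j)\equiv d_i+e_i[Y_i]\equiv0$. Then $f(Y_j)=\sigma_j$, although $Y_j$ is a counterexample. Hence the sets are distinct.

Next we show that $\chi_{Y_j}$ is not an integer combination of the vectors $\chi_{Y_l}$ with $Y_l\not\supseteq Y_j$. If $Y_j\in\mathcal M$, this is clear from the coordinate $Y_j$. If $Y_j\notin\mathcal M$, then $e_{j-1}[Y_j]=0$ by distinctness, so $f(Y_j)=\sigma_j+d_j$. By Lemma 4 and (3), such a combination would give

$$d_j=\varphi_j(Y_j)=\sum_l\lambda_l\varphi_j(Y_l)=0\quad\text{in }\Gamma(\sigma_j),$$

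and again $Y_j$ would not be a counterexample. Ordering the sets by size and applying Lemma 2, we see that a phase adopts at most $L$ sets.

There are thus at most $(L+1)^2$ equivalence queries. After each one, step 2 shrinks $Y$ at most $n$ times, and each search costs $O(nL)$ membership queries.

**Removing extra terms.** For a family $\mathcal D$ closed under taking subsets, $\sum_{M\in\mathcal D}p[M]$ is the same for all representations $p$ of $f$. To see this, take two representations $p,p'$ and a maximal $M\in\mathcal D$. By induction on $|\mathcal D|$, they have the same sum $\tau$ over $\mathcal D\setminus\{M\}$, and the same sum $\sigma\le\tau$ over the proper subsets of $M$. Since $p(M)=p'(M)$, we have $p[M]\equiv_\sigma p'[M]$, and so $\tau+p[M]=\tau+p'[M]$.

Now delete from the final hypothesis $h$, one at a time, each term $Y$ with $h^\circ(Y)=h(Y)$. By Lemma 1 this preserves the function. By the previous paragraph it deletes every $Y\notin\mathcal M$, whichever representation of $f$ was fixed.

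**Theorem 3.** *Over any semiring, polynomials with $t$ terms restricted to $\{0,1\}^n$ are deterministically and exactly learnable from*

$$O(t^2\log^2(2t))\ \text{equivalence queries and}\ O(n^2t^3\log^3(2t))\ \text{membership queries.}$$

*Each hypothesis is a polynomial with at most $L$ terms, and the output has the fewest terms possible. The time is polynomial in $n$ and $t$, counting as one step an addition, an equality test, or the choice of a solution $c$ to a solvable equation $a+c=b$. The same holds for coefficients in any commutative monoid.*

## 4 Lower Bounds

### 4.1 The exponent

Let $G$ be an alternating group of degree at least 5, and let $\mathcal R_G=G\cup\{0,\infty\}$, so that $\kappa=|G|+2$. The sum of any two nonzero elements is $\infty$. Multiplication extends that of $G$, with $\infty$ absorbing every nonzero element. The distributive laws hold because there are no zero divisors.

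Maurer and Rhodes [MR65] proved that, for a finite nonabelian simple group $G$, every function $\phi:G^k\to G$ is a product of variables and constants. Append $\prod_ix_i^{|G|}$ to this product. The resulting term equals $\phi$ on $G^k$, and its other values do not depend on $\phi$.

Choose the largest $k$ with $(1-2/\kappa)^k\ge8\epsilon$. Since $\ln\frac{\kappa}{\kappa-2}\le\frac2{\kappa-2}$, we have

$$k\ge\tfrac{\kappa-2}2\ln\tfrac1{8\epsilon}-1.$$

Fix a 5-cycle $\gamma$, and let $\phi:G^k\to\{1,\gamma\}$ be uniformly random. Suppose that a learner sees at most $|G|^k/2$ labelled points. The unseen values of $\phi$ are independent of its view. With probability tending to 1 as $\epsilon\to0$, its hypothesis is wrong on at least a third of them. Its error is then at least $8\epsilon/6>\epsilon$.

These terms are long products. A standard argument gives the same bound on the running time for short ones (compare [K93, GTT06]). Assume that there are pseudorandom functions $\{0,1\}^\lambda\to\{0,1\}$, secure against polynomial-size circuits, that have fan-in-two circuits of depth $c\log_2\lambda$. Take $\lambda=\lceil1/\epsilon\rceil$. Encode a point of $G^k$ coordinate by coordinate, using $O_G(\log\lambda)$ bits, and pad with zeros.

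By Barrington's theorem [Ba89], the pseudorandom function, with outputs written as $1$ and $\gamma$, is a product of $\lambda^{2c}$ elements of $G$, each determined by one input bit. Each factor is a function of one variable, and so is a product of length $O_G(1)$. For fixed $G$, the domain size $\kappa^k$ is polynomial in $\lambda$. A distinguisher can therefore run the learner and compute its error exactly. A successful learner running in time $|G|^k/2$ would distinguish this function from a random $\phi$.

**Theorem 4.** *Fix $G$ as above and let $\epsilon$ be sufficiently small. Learning one-term polynomials over $\mathcal R_G$ in $O(\kappa\log(1/\epsilon))$ variables, under the uniform distribution and with confidence $2/3$, requires at least*

$$\frac1{2\kappa}\Big(\frac1{8\epsilon}\Big)^{\frac12(\kappa-2)\ln(\kappa-2)}$$

*membership queries and examples. If there are pseudorandom functions in $NC^1$ secure against polynomial-size circuits, the same bound holds for the time of a learner that outputs a circuit, even for terms of length $O_G(\epsilon^{-C})$ with $C$ independent of $G$.*

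### 4.2 Arbitrary distributions

We use the assumption of *local pseudorandom generators of polynomial stretch*, in the form given in [DV21].

> For every $s>1$ there are $r$ and $P:\{0,1\}^r\to\{0,1\}$ with the following property. Choose $N^s$ independent random $r$-tuples of distinct indices in $[N]$, and a uniform secret $y\in\{0,1\}^N$. Given the tuples, every polynomial-time algorithm has, for all large $N$, advantage at most $1/3$ in distinguishing the bits $P(y_{i_1},\dots,y_{i_r})$ from independent uniform bits.

With $s=2$ the generator is a weak one-way function. So the assumption also gives signatures that are unforgeable under chosen-message attack [R90]. We use signatures to make membership queries useless, as in [AK95], and encode tuples as in [DV21]. The task is to build a commutative semiring in which a polynomial can enforce the signature check.

**The semiring.** Let $\Omega=\{1,\omega,\omega^2\}$ be the nonzero elements of $GF(4)$. Take the triples $(B,u,v)$ with $B\subseteq\Omega$ and $u,v\in GF(4)$, where $u$ is a possibly empty sum of elements of $B$. Put

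$$\begin{aligned}(B,u,v)+(B',u',v')&=(B\cup B',\ u+u',\ v+v'),\\(B,u,v)\,(B',u',v')&=(BB',\ uu',\ uv'+u'v),\end{aligned}$$

where $BB'$ is the set of products. This is a subsemiring of the product of the subset semiring of $\Omega$ and the ring $GF(4)[\eta]/(\eta^2)$.

Now forget $v$ whenever $B=\Omega$. This respects both operations. The condition $B=\Omega$ persists under addition, and under multiplication by a triple with $B'\ne\emptyset$. If $B'=\emptyset$, then $u'=0$ and the product does not depend on $v$. The quotient $\mathcal R_0$ is a commutative semiring. Counting by $|B|$, it has $4+24+48+4=80$ elements.

**The check.** Given a NAND circuit, take a variable $z_i\in\mathbb Z_3$ for each input and each gate. Consider the following affine forms:

- the constants $0$ and $1$, and every $z_i$;
- $z_a+z_c+2$, $z_b+z_c+2$ and $z_a+z_b+z_c+2$ for each gate $c=\mathrm{NAND}(a,b)$;
- $z_o+2$ for the output $o$.

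No form takes the value 2 exactly when $z$ is an accepting zero-one computation. To a form $\beta+\sum_i\alpha_iz_i$ associate the term $(\{\omega^\beta\},\omega^\beta,0)\prod_ix_i^{\alpha_i}$. Let $\mu$ be the sum of these terms and of all the terms $x_i^3$.

Let $p(u)=\sum_\alpha c_\alpha u^\alpha$ be a polynomial over $GF(4)$ in which every variable has exponent 1, 2 or 3 in every term. Writing $x_i=(B_i,u_i,v_i)$, define

$$f(x)=\mu(x)+\sum_\alpha(\emptyset,0,c_\alpha)\,x^\alpha=\mu(x)+(\emptyset,0,p(u)).$$

Call $x$ *valid* if there is an accepting computation $z$ with $u_i=\omega^{z_i}$ and $B_i=\{u_i\}$ for all $i$. At a valid point the first component of $\mu(x)$ is $\{1,\omega\}$. So different values of $p(u)$ give different values of $f(x)$.

At every other point $f(x)=\mu(x)$. This is clear if some $u_i=0$, since then $p(u)=0$. Otherwise, either some $|B_i|\ge2$, in which case $B_i^3=\Omega$, or $B_i=\{u_i\}$ for all $i$ and some form takes the value 2. In both cases the first component of $\mu(x)$ is $\Omega$, and $p(u)$ is forgotten.

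**The reduction.** Encode a tuple $(i_1,\dots,i_r)$ as a message made of $r$ unit vectors of length $N$. Let the circuit verify a signature on the message under a fixed public key, with security parameter $N$. On an encoded tuple we have

$$\prod_{i=1}^N u_{j,i}^{\,y_i}=\omega^{y_{i_j}}\qquad(j=1,\dots,r).$$

By interpolation on $\{1,\omega\}^r$, the bit $P(y_{i_1},\dots,y_{i_r})$ is a polynomial $p(u)$ with at most $2^r$ terms. Replace each zero exponent by 3, for all variables including those of the signature and the gates. This defines the target $f$. An example is the valid point, with all $v_i=0$, obtained by signing a random tuple.

Suppose that a polynomial-time learner exists, and run it with $\epsilon=\delta=1/20$. For large $N$, both $n$ and $t$ are bounded by a power of $N$ that does not depend on $r$. The learner therefore takes at most $N^{c}$ steps, with $c$ independent of $r$. Apply the assumption with $s=c+1$.

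The distinguisher generates its own signature keys and builds examples from successive challenge tuples and bits. It answers a membership query at an invalid point with $\mu(x)$. At a valid point whose message it has already signed, it uses the corresponding bit. Any other query is a forgery, which has negligible probability, and the distinguisher then aborts. Finally it builds an example from an unused tuple and bit, and accepts if the hypothesis predicts its label.

With pseudorandom bits it accepts with probability at least $0.9-o(1)$. With independent bits it accepts with probability at most $1/2$. Its advantage exceeds $1/3$, a contradiction.

**Theorem 5.** *Assume that local pseudorandom generators of polynomial stretch exist. Then polynomials with $t$ terms over the commutative semiring $\mathcal R_0$ are not PAC-learnable with membership queries in time $\mathrm{poly}(n,t)$ under arbitrary distributions on $\mathcal R_0^n$. This holds for $\epsilon=\delta=1/20$ and for any class of hypotheses that can be evaluated in polynomial time.*

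## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[AK95] D. Angluin, M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[Ba89] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.

[B95] N. H. Bshouty. A note on learning multivariate polynomials under the uniform distribution. In *Proceedings of COLT*, 1995.

[B22] N. H. Bshouty. Almost optimal proper learning and testing polynomials. arXiv:2202.03207, 2022.

[DJ23] L. Daviaud, M. Johnson. Feasibility of learning weighted automata on a semiring. arXiv:2309.07806, 2023.

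[DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021.

[GTT06] R. Gavaldà, P. Tesson, D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204(2), 2006.

[HKRS20] G. van Heerdt, C. Kupke, J. Rot, A. Silva. Learning weighted automata over principal ideal domains. In *Proceedings of FoSSaCS*, 2020.

[HSW92] D. Helmbold, R. Sloan, M. K. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21(2):240–266, 1992.

[K93] M. Kharitonov. Cryptographic hardness of distribution-specific learning. In *Proceedings of STOC*, 1993.

[LP04] S. Lahaie, D. C. Parkes. Applying learning algorithms to preference elicitation. In *Proceedings of the ACM Conference on Electronic Commerce*, 2004.

[MR65] W. D. Maurer, J. L. Rhodes. A property of finite simple non-abelian groups. *Proceedings of the American Mathematical Society*, 16:552–554, 1965.

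[R90] J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *Proceedings of STOC*, 1990.

[SS96] R. E. Schapire, L. M. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. *Journal of Computer and System Sciences*, 52(2):201–213, 1996.
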